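# Global Convergence of a Rational Method without Derivatives for Every Entire Function with a Zero

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods without derivatives are usually known to converge only near a solution. By a theorem of McMullen, no rational iteration in one complex variable is generally convergent, even for quartic polynomials. We show that a fixed amount of memory removes this obstruction for all entire functions at once. We give one explicit recurrence in ten complex variables that uses the four arithmetic operations and a single function value per step. For every nonconstant entire function with a zero, one of the variables converges to a zero from an open set of initial states of full measure. The other variables need not converge, and the rate is very slow. With more variables, the attraction basins approximate the Voronoi cells of the zeros. For polynomials of degree at least two with simple zeros, coupling the recurrence to a known seventh order method gives R-order at least seven, again from an open set of full measure. All results concern scalar equations and exact arithmetic.

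**Keywords:** derivative free method; general convergence; method with memory; attraction basin; convergence radius

## 1. Introduction

We consider the equation

$$\mathscr G(y)=0, \tag{1}$$

where $\mathscr G:\mathbb C\to\mathbb C$ is entire and is available only through its values. Write $\mathscr G[u,v]$ for the divided difference of order one. Wang, Zhang, Qian and Teng [1] introduced a seventh order method of Steffensen type. For (1), it iterates the map $\mathscr M$ defined by

$$\begin{aligned}
A&=\mathscr G[t+\mathscr G(t),t-\mathscr G(t)], & s&=t-\mathscr G(t)/A,\\
z&=s-\big(3-2\mathscr G[s,t]/A\big)\mathscr G(s)/A, & T&=\mathscr G[z,s]/A,\\
\mathscr M(t)&=z-\big(\tfrac{13}{4}-\tfrac72T+\tfrac54T^2\big)\mathscr G(z)/A.
\end{aligned} \tag{2}$$

Argyros, Sharma, Argyros and Parhi [2] studied which starting points work for this method. They gave a computable convergence radius and drew attraction basins for complex polynomials. Convergence is not global: for $\mathscr G(y)=y^3+1$, an open set of starting points escapes to infinity (Example 3). This leads to the following question. Can one fixed formula, built like (2) from function values and arithmetic alone, converge from almost every start for every solvable equation (1)?

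Without memory the answer is negative. Settling a question of Smale [3], McMullen [4] proved that no iteration in one variable, rational in that variable and in the coefficients, is generally convergent for polynomials of a degree $d\ge4$. Here general convergence means convergence to a zero from an open dense set of starting points, for an open dense set of polynomials. In several variables, the Weierstrass and Ehrlich–Aberth methods also fail to be generally convergent [5,6].

The positive results known to us use additional resources:

- Shub and Smale [7] use complex conjugation and a formula that depends on the degree.
- Hubbard, Schleicher and Sutherland [8] run Newton's method from a set of points whose size grows with the degree.
- Sumi [9] treats all polynomials, using the derivative and a new random number at each step.
- The method studied in [10] applies to meromorphic functions, but uses derivatives, absolute values and a line search.
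- The methods of Bernoulli and König [11,12] need storage that grows with the degree or with the number of steps.

We answer the question affirmatively with a fixed amount of memory. Fix an integer $N\ge3$ and let $\omega=e^{2\pi i/N}$. The state at step $k$ is

$$X_k=(a,m_k,\ell_k,\nu_k,\rho_k,W_{1,k},\dots,W_{N,k},S_k,y_k)\in\mathbb C^{N+7}.$$

The entry $a$ stays constant and plays the role of the initial guess. The method is

$$\begin{aligned}
m_{k+1}&=m_k+\frac1{m_k}, & \ell_{k+1}&=\ell_k+\frac1{m_k^2},\\
\nu_{k+1}&=\nu_k+\frac1{m_k^2\ell_k}, & \rho_{k+1}&=\rho_k\frac{m_k+i}{m_k-i},\\
\Delta_k&=\nu_{k+1}^2\rho_{k+1}-\nu_k^2\rho_k, & W_{j,k+1}&=W_{j,k}\frac{2+\omega^j\Delta_k}{2-\omega^j\Delta_k},\\
x_k&=a+\frac1{\nu_k\rho_k}, & h_k&=\frac{W_{1,k}+\dots+W_{N,k}}{\mathscr G(x_k)},\\
S_{k+1}&=S_k+h_k, & y_{k+1}&=y_k+\frac{h_k}{S_{k+1}}(x_k-y_k).
\end{aligned} \tag{3}$$

It uses one value of $\mathscr G$ per step. It involves no derivative, comparison, conjugation or random number, and no information about the degree or growth of $\mathscr G$.

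Theorem 1 shows that, for every nonconstant entire $\mathscr G$ with a zero, $y_k$ converges to a zero for an open set of initial states $X_0$ of full measure. Thus no variable needs a special initial value. Multiple zeros and infinitely many zeros are allowed.

The convergence of (3) is very slow. To recover a high order, we add one more variable:

$$t_{k+1}=y_k+\frac{\mathscr M(t_k)-y_k}{1+\nu_k\,\mathscr G(\mathscr M(t_k))}. \tag{4}$$

Theorem 2 shows that, for every polynomial of degree at least two with simple zeros, $t_k$ converges to a zero with R-order at least seven from an open set of initial states of full measure.

Several ingredients are classical. Locating a zero through the dominant pole of $1/\mathscr G$ is the idea of Bernoulli and König [11]. Contour integrals for zeros appear in [13] and, without derivatives, in [14]. The exponential kernel below is that of the Borel–Pólya theory [15], and generating elementary functions with auxiliary variables goes back to analog computation [16].

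The new step is to realize an unending sequence of such integrals by one fixed recurrence, with no restarts, in a way that survives perturbation of every variable. The nodes $x_k$ spiral into $a$, and $W_{j,k}$ imitates a multiple of $\exp(\omega^j\nu_k/(x_k-a))$. Since $\nu_k$ grows much more slowly than the number of turns, the running sums behave like integrals over closed contours.

Section 2 proves the global convergence of (3). Section 3 describes its attraction basins and treats the coupled method (3)–(4). Section 4 contains examples, and Section 5 concludes.

## 2. Global Convergence

Let $Z$ be the zero set of a nonconstant entire function $\mathscr G$, and suppose that $Z\ne\emptyset$. For $a\notin Z$, define

$$\beta(a)=\max\Big\{\operatorname{Re}\frac{\omega^j}{\zeta-a}:\ \zeta\in Z,\ 1\le j\le N\Big\}. \tag{5}$$

The maximum exists and is positive, because $Z$ has no finite accumulation point and

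$$\cos(\pi/N)\,|\xi|\le\max_j\operatorname{Re}(\omega^j\xi)\le|\xi|\qquad(\xi\in\mathbb C). \tag{6}$$

We use the following conditions (A). Only the first restricts the equation.

$(a_1)$ $\mathscr G$ is entire and nonconstant, and $Z\neq\emptyset$.

$(a_2)$ $a\notin Z$, and the maximum in (5) is attained by exactly one pair $(\zeta,j)$, denoted by $(y_*,j_*)$.

$(a_3)$ $\operatorname{Re}m_0\ne0$, $\rho_0\ne0$ and $W_{j,0}\ne0$ for all $j$.

$(a_4)$ None of the numbers $\ell_k$, $\nu_k$, $2\pm\omega^j\Delta_k$, $\mathscr G(x_k)$, $S_{k+1}$, with $k\ge0$ and $1\le j\le N$, is zero.

An estimate is called *uniform* if it holds, with the same constants, for all initial states in a neighborhood of the given one. This neighborhood may be reduced finitely many times. We write $O^*(k^\alpha)$ for a quantity that is $O(k^{\alpha+\varepsilon})$ for every $\varepsilon>0$. We write $p_k\asymp q_k$ if $|p_k/q_k|$ stays between two positive constants for large $k$.

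We first describe the auxiliary variables.

**Lemma 1.** *Suppose that the conditions (A) hold at a given initial state. Then, for all nearby initial states, $m_k,\ell_k,\nu_k,\rho_k,W_{j,k}$ and $\mathscr G(x_k)$ are defined and nonzero for every $k$. Moreover, uniformly,*

$$m_k^2=2k+O(\log k),\qquad \rho_k\asymp1, \tag{7}$$

$$\nu_k=\log\log k+O(1),\qquad \nu_{k+1}-\nu_k=O\Big(\frac1{k\log k}\Big), \tag{8}$$

$$W_{j,k}=C_j\exp(\omega^j\nu_k^2\rho_k)\big(1+O^*(k^{-1/2})\big). \tag{9}$$

*The numbers $C_j$ depend on the initial state, and $|C_j|$ is uniformly bounded above and away from zero.*

**Proof.** The recurrence for $m_k$ gives

$$\operatorname{Re}m_{k+1}=(1+|m_k|^{-2})\operatorname{Re}m_k,\qquad \operatorname{Im}m_{k+1}=(1-|m_k|^{-2})\operatorname{Im}m_k.$$

Hence $|\operatorname{Re}m_k|$ increases, and $m_k\ne0,\pm i$. Suppose that $|\operatorname{Re}m_k|$ is bounded. Then $\sum|m_k|^{-2}<\infty$, so $|m_k|\to\infty$. This makes $|\operatorname{Im}m_k|$ eventually nonincreasing, so $m_k$ is bounded, a contradiction.

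Therefore $|\operatorname{Re}m_k|>2$ from some index on, and the same index works for nearby states. From that index on, the identity $m_{k+1}^2=m_k^2+2+m_k^{-2}$ shows that $\operatorname{Re}m_k^2$ grows by at least $7/4$ per step. Thus $m_k^{-2}=O(1/k)$, and summing the identity proves the first part of (7).

In particular, $\operatorname{Im}m_k=O(k^{-1/2}\log k)$, and so

$$\Big|\frac{\rho_{k+1}}{\rho_k}\Big|^2=1+\frac{4\operatorname{Im}m_k}{|m_k-i|^2}=1+O(k^{-3/2}\log k).$$

The product of these factors converges to a nonzero limit. This completes (7).

Next, $\ell_k=\frac12\log k+O(1)$, so $\ell_k\ne0$ beyond a uniform index. By $(a_4)$ and continuity, we may reduce the neighborhood so that the finitely many earlier terms are bounded away from zero. Then

$$\nu_{k+1}-\nu_k=\frac1{k\log k}+O\Big(\frac1{k\log^2k}\Big),$$

which proves (8).

It follows that $\Delta_k=O^*(k^{-1/2})$ and $x_k\to a$ uniformly. Since $\mathscr G(a)\ne0$, the argument just used for $\ell_k$ keeps all the numbers $\nu_k$, $2\pm\omega^j\Delta_k$ and $\mathscr G(x_k)$ uniformly away from zero.

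Finally, $(2+\xi)/(2-\xi)=\exp(\xi+O(\xi^3))$ as $\xi\to0$. Consecutive terms of the sequence $W_{j,k}\exp(-\omega^j\nu_k^2\rho_k)$ therefore have ratio $1+O^*(k^{-3/2})$. This proves (9). □

For a polynomial $\phi$, define the entire function

$$B_\phi(\tau)=\frac1{2\pi i}\oint\exp\Big(\frac{\tau}{x-a}\Big)\frac{\phi(x)}{\mathscr G(x)}\,\frac{dx}{x-a}, \tag{10}$$

where the integral is over a small positively oriented circle about $a$. The next result connects method (3) with these integrals.

**Lemma 2.** *Under the conditions (A), for each polynomial $\phi$ we have, uniformly,*

$$\sum_{k<n}h_k\phi(x_k)=\sum_{j=1}^NC_j\sum_{k<n}B_\phi(\omega^j\nu_k)+O^*(n^{1/2}). \tag{11}$$

**Proof.** Any fixed number of initial terms contributes $O(1)$ to each side, so we consider only large $k$. Fix $j$ and put

$$\Phi(\rho,\nu)=\exp(\omega^j\nu^2\rho)\,\frac{\phi}{\mathscr G}\Big(a+\frac1{\nu\rho}\Big).$$

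Choose $r_1,r_2>0$ with $r_1\le|\rho_k|\le r_2$ for all $k$. The function $\Phi$ is holomorphic for $r_1/4<|\rho|<4r_2$ and large $|\nu|$. If also $|\nu-\nu_k|<1$, then (8) gives

$$|\Phi(\rho,\nu)|\le\exp\big(O((\log\log k)^2)\big)=O^*(1). \tag{12}$$

By (9) and (12), the contribution of $W_{j,k}$ to $h_k\phi(x_k)$ is

$$C_j\Phi(\rho_k,\nu_k)+O^*(k^{-1/2}). \tag{13}$$

Write the Laurent expansion in $\rho$ as $\Phi=\sum_{q\in\mathbb Z}\Phi_q(\nu)\rho^q$. The substitution $x=a+1/(\nu\rho)$ shows that $\Phi_0(\nu)=B_\phi(\omega^j\nu)$. Define

$$H(\rho,\nu)=\sum_{q\ne0}\frac{\Phi_q(\nu)}q\rho^q,\qquad\text{so that}\qquad \rho\,\partial_\rho H=\Phi-\Phi_0.$$

By (12) and Cauchy's estimates, $H$ and its partial derivatives of order at most two are $O^*(1)$ for $r_1/2\le|\rho|\le2r_2$ and $|\nu-\nu_k|\le1/2$. Also,

$$\rho_{k+1}-\rho_k=\frac{2i\rho_k}{m_k}+O(1/k),\qquad \nu_{k+1}-\nu_k=O(1/k).$$

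With $H_k=H(\rho_k,\nu_k)$, Taylor's formula now gives

$$\Phi(\rho_k,\nu_k)-\Phi_0(\nu_k)=\frac{m_k}{2i}(H_{k+1}-H_k)+O^*(k^{-1/2}).$$

We have $m_k=O(k^{1/2})$, $m_{k+1}-m_k=O(k^{-1/2})$ and $H_k=O^*(1)$. Summation by parts therefore shows that the sum of the right side over $k<n$ is $O^*(n^{1/2})$. Combining this with (13) and summing over $j$ proves (11). □

We can now prove the main result.

**Theorem 1.** *Let $N\ge3$, and let $\mathscr G$ be any nonconstant entire function with at least one zero. Let $\mathscr U\subset\mathbb C^{N+7}$ be the set of initial states satisfying $(a_2)$–$(a_4)$. Then $\mathscr U$ is open, and its complement has Lebesgue measure zero.*

*On $\mathscr U$, method (3) is well defined and $y_k$ converges to the zero $y_*$ specified in $(a_2)$. Locally uniformly on $\mathscr U$,*

$$|y_k-y_*|=O\Big(\frac1{\log\log k}\Big). \tag{14}$$

*If $y_*$ is simple, then $|y_k-y_*|=O((\log k)^{-\gamma})$ for some $\gamma>0$.*

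**Proof.** *Step 1: the exceptional set is null.* If $a\notin Z$ violates $(a_2)$, then

$$\operatorname{Re}\Big(\frac{\omega^j}{\zeta-a}-\frac{\omega^{j'}}{\zeta'-a}\Big)=0$$

for two different pairs $(\zeta,j)$ and $(\zeta',j')$. The expression in parentheses is a nonconstant rational function of $a$. Hence these points lie on countably many real algebraic curves and form a null set. Condition $(a_3)$ also fails only on a null set.

For $(a_4)$, fix $a$ and choose the remaining entries in order, subject to $(a_3)$.

- Given $m_0$, each $\ell_k$ equals $\ell_0$ plus a constant. This excludes countably many $\ell_0$.
- Each $\nu_k$ then equals $\nu_0$ plus a constant. This excludes countably many $\nu_0$.
- Each $\Delta_k$ is then a constant multiple of $\rho_0$, and each $x_k-a$ is a nonzero constant multiple of $1/\rho_0$. This excludes countably many $\rho_0$.
- Given the $W_{j,0}$, each $S_k$ equals $S_0$ plus a constant. This excludes countably many $S_0$.

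By Fubini's theorem, the complement of $\mathscr U$ is null.

*Step 2: one residue dominates.* Fix a state in $\mathscr U$, with first entry $a^0$, and let $\mu$ be the multiplicity of $y_*$. Choose a circle about $a^0$ that avoids $Z$ and is so large that

$$|x-a|^{-1}\le\beta(a^0)/2$$

for all $x$ on or outside it and all $a$ near $a^0$. It encloses finitely many zeros, including $y_*$. By continuity, $(a_2)$ holds for all $a$ near $a^0$ with the same pair $(y_*,j_*)$, and the other values in (5) stay below the maximum by a uniform gap. Put

$$b=\frac{\omega^{j_*}}{y_*-a},\qquad \beta=\operatorname{Re}b=\beta(a)>0.$$

In the integral $B_\phi(\omega^j\nu_k)$, move the contour to the large circle. By (8), the integral over that circle is $O((\log k)^{\beta(a^0)/2})$. A pole $\zeta$ of $\phi/\mathscr G$ of order $q$ contributes

$$\exp\Big(\frac{\omega^j\nu_k}{\zeta-a}\Big)P(\nu_k).$$

Here $P$ is a polynomial whose coefficients depend continuously on $a$. Its degree is exactly $q-1$, because the derivative of $\omega^j/(x-a)$ does not vanish at $\zeta$. By (8), the exponential factor is $\asymp(\log k)^{\operatorname{Re}(\omega^j/(\zeta-a))}$.

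Apply this to $\phi_0(x)=1$ and $\phi_1(x)=x-y_*$. There is $\gamma\in(0,\beta)$ such that, uniformly,

$$\sum_{j=1}^NC_jB_{\phi_r}(\omega^j\nu_k)=C_{j_*}e^{b\nu_k}P_r(\nu_k)+O\big((\log k)^{\beta-\gamma}\big),\qquad r=0,1. \tag{15}$$

The polynomial $P_0$ has degree $\mu-1$, with leading coefficient bounded away from zero. The polynomial $P_1$ has degree $\mu-2$ if $\mu\ge2$, and $P_1=0$ if $\mu=1$.

*Step 3: the dominant terms do not cancel.* For $n/\log n\le k\le n$, estimate (8) gives $\nu_k-\nu_n=O(\log\log n/\log n)$. Hence, in this range,

$$e^{b\nu_k}P_0(\nu_k)=(1+o(1))\,e^{b\nu_n}P_0(\nu_n).$$

Since $\beta>0$, each term with $k<n/\log n$ is $O(|e^{b\nu_n}P_0(\nu_n)|)$, and there are only $o(n)$ such terms. As $S_n=S_0+\sum_{k<n}h_k$, formulas (11) and (15) yield

$$S_n=(1+o(1))\,nC_{j_*}e^{b\nu_n}P_0(\nu_n)\asymp n(\log n)^\beta(\log\log n)^{\mu-1}. \tag{16}$$

This estimate is uniform, so $S_n\ne0$ beyond a uniform index. By $(a_4)$ and continuity, the earlier $S_n$ with $n\ge1$ are nonzero on a smaller neighborhood. Together with Lemma 1 and Step 2, this shows that $\mathscr U$ is open.

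*Step 4: convergence.* The last line of (3) implies

$$S_{k+1}(y_{k+1}-y_*)=S_k(y_k-y_*)+h_k(x_k-y_*).$$

Therefore

$$S_n(y_n-y_*)=S_0(y_0-y_*)+\sum_{k<n}h_k\phi_1(x_k).$$

By (11) and (15), the right side is $O(n(\log n)^\beta(\log\log n)^{\mu-2})$ if $\mu\ge2$, and $O(n(\log n)^{\beta-\gamma})$ if $\mu=1$. Dividing by (16) proves both error estimates. □

**Remark 1.** *(a)* The choice $N=3$ gives ten variables. By McMullen's theorem, a single variable cannot suffice, even for quartics.

*(b)* Theorem 1 concerns the variable $y_k$ only. The variables $m_k,\ell_k,\nu_k$ and $S_k$ tend to infinity, and $\rho_k$ keeps rotating.

*(c)* The nodes $x_k$ do not depend on the values of $\mathscr G$, and they converge to $a$. This is why no growth condition on $\mathscr G$ is needed.

## 3. Attraction Basins

The limit in Theorem 1 depends only on the initial guess $a$. Let $\mathscr B_N(y_*)$ be the set of all $a$ that satisfy $(a_2)$ with the zero $y_*$. By Step 1 of the proof, for each such $a$ the method converges to $y_*$ for almost every choice of the other initial entries. Write $U(y_*,r)$ for the open disk with center $y_*$ and radius $r$.

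**Proposition 1.** *Suppose that $(a_1)$ holds. Let $y_*\in Z$ and $c_N=\cos(\pi/N)$. Then:*

*(i) Every $a\in\mathscr B_N(y_*)$ satisfies $c_N|a-y_*|\le|a-\zeta|$ for all $\zeta\in Z$.*

*(ii) Apart from $N$ closed rays issuing from $y_*$, the set $\mathscr B_N(y_*)$ contains every $a$ with $|a-y_*|<c_N|a-\zeta|$ for all $\zeta\in Z\setminus\{y_*\}$.*

*(iii) Apart from the same rays, it contains $U(y_*,r_*)$, where*

$$r_*=\frac{c_N}{1+c_N}\,\delta \tag{17}$$

*and $\delta\in(0,\infty]$ is the distance from $y_*$ to $Z\setminus\{y_*\}$.*

**Proof.** Item (i) follows from (6). Under the hypothesis of (ii), inequality (6) shows that only the zero $y_*$ can attain the maximum in (5). Two indices $j$ tie for this maximum only when $\arg(y_*-a)$ takes one of $N$ values. This proves (ii).

If $\delta<\infty$ and $|a-y_*|<r_*$, then every other zero satisfies $|a-\zeta|>\delta-r_*=r_*/c_N$. If $\delta=\infty$, there is no other zero. In both cases (ii) gives (iii). □

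Since $c_N\to1$, the basins approach the Voronoi cells of the zeros in the sense of (i) and (ii), and $r_*\to\delta/2$. No method can attract almost all initial guesses from disks of radius greater than $\delta/2$ about both of two zeros at distance $\delta$, because these disks overlap. For polynomials, Kalantari [12] obtained approximate Voronoi basins with methods that use derivatives of increasing order.

We turn to the coupled method (3)–(4), which has $N+8$ variables and uses seven function values per step. For a polynomial $\mathscr G$, we regard $\mathscr M$ as a rational function, with removable singularities filled in. We need the order result of [1] only in the scalar case, where it has a short proof.

**Lemma 3.** *If $\zeta$ is a simple zero of a polynomial $\mathscr G$, then $\mathscr M(\zeta+e)=\zeta+O(e^7)$ as $e\to0$.*

**Proof.** Write $\mathscr G(\zeta+e)=c(e+c_2e^2+\cdots)$. Then

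$$A/c=1+2c_2e+O(e^2),\qquad s-\zeta=c_2e^2+O(e^3),\qquad \mathscr G[s,t]/c=1+c_2e+O(e^2).$$

The factor multiplying $\mathscr G(s)$ in (2) is therefore $c^{-1}(1+O(e^2))$, and $z-\zeta=O(e^4)$. Hence $\mathscr G[z,s]/c=1+c_2^2e^2+O(e^3)$ and $1-T=2c_2e+O(e^2)$. Also,

$$\tfrac{13}4-\tfrac72T+\tfrac54T^2=T^{-1}+\tfrac14(1-T)^2+O(e^3).$$

So the factor multiplying $\mathscr G(z)$ is $1/\mathscr G[z,s]+c_2^2e^2/c+O(e^3)=c^{-1}(1+O(e^3))$. It follows that $\mathscr M(t)-\zeta=O(e^3)(z-\zeta)=O(e^7)$. □

**Theorem 2.** *Let $N\ge3$, and let $\mathscr G$ be any polynomial of degree $d\ge2$ with simple zeros. There is an open set of initial states $(X_0,t_0)\in\mathbb C^{N+8}$, with complement of measure zero, on which method (3)–(4) is well defined and $t_k$ converges to a zero $\zeta$ of $\mathscr G$. For each such state there is $\theta\in(0,1)$ with*

$$|t_k-\zeta|\le\theta^{\,7^k}\quad\text{for all large }k. \tag{18}$$

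*The zero $\zeta$ may differ from the limit $y_*$ of $y_k$.*

**Proof.** Define

$$\Gamma_k(w)=y_k+\frac{w-y_k}{1+\nu_k\mathscr G(w)},\qquad D_k=\bigcup_{\zeta\in Z}U\big(\zeta,|\nu_k|^{-1/2}\big).$$

Then $t_{k+1}=\Gamma_k(\mathscr M(t_k))$. The rational map $\Gamma_k$ is nonconstant because $d\ge2$, and $\mathscr M$ is nonconstant because it fixes every zero. We work in a small neighborhood $\mathscr N$ of a state in $\mathscr U$. By (8) and (14), $y_k-y_*=O(1/|\nu_k|)$ uniformly on $\mathscr N$.

*Step 1: the sets $D_k$ trap orbits.* Let $k$ be large, and suppose that $e_k=|t_k-\zeta|<|\nu_k|^{-1/2}$ for some $\zeta\in Z$. By Lemma 3, the point $w=\mathscr M(t_k)$ satisfies $|w-\zeta|=O(e_k^7)$, so $|\nu_k\mathscr G(w)|\le1/2$. Since

$$\Gamma_k(w)-w=-\frac{\nu_k\mathscr G(w)(w-y_k)}{1+\nu_k\mathscr G(w)},$$

there is a uniform constant $C$ such that

$$e_{k+1}:=|t_{k+1}-\zeta|\le C|\nu_k|e_k^7\le e_k/2.$$

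As $\nu_{k+1}/\nu_k\to1$, we obtain $e_{k+1}<|\nu_{k+1}|^{-1/2}$, and the argument repeats. The numbers $\varepsilon_k=(2C|\nu_k|)^{1/6}e_k$ satisfy $\varepsilon_k<1$ and $\varepsilon_{k+1}\le\varepsilon_k^7$, which gives (18).

All of this holds for $k\ge k_1$, with $k_1$ uniform on $\mathscr N$. Let $\mathscr O$ consist of those $(X_0,t_0)\in\mathscr N\times\mathbb C$ whose orbit reaches $D_k$ at some time $k\ge k_1$ without first meeting a pole of $\mathscr M$ or a zero denominator in (4). This set is open, and the conclusions of the theorem hold on it.

Countably many neighborhoods $\mathscr N$ cover $\mathscr U$. By Theorem 1 and Fubini's theorem, it now suffices to fix $X_0\in\mathscr N$ and prove that $(X_0,t_0)\in\mathscr O$ for almost every $t_0$.

*Step 2: a weighted area.* Let $\Lambda$ be the measure with density

$$\lambda(v)=\sum_{\zeta\in Z\setminus\{y_*\}}\Big|\frac{\zeta-y_*}{(v-\zeta)(v-y_*)}\Big|^2$$

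with respect to area. As $v\to\zeta\in Z$, we have $\lambda(v)\sim\kappa_\zeta|v-\zeta|^{-2}$, where $\kappa_{y_*}=d-1$ and $\kappa_\zeta=1$ otherwise. At all other points of the Riemann sphere $\widehat{\mathbb C}$, including $\infty$, the measure has a positive continuous density in a local coordinate. In particular,

$$\Lambda(\widehat{\mathbb C}\setminus D_k)=O(\log|\nu_k|). \tag{19}$$

*Step 3: preimages under $\Gamma_k$.* Abbreviate $y=y_k$ and $\nu=\nu_k$, and let $v\in\mathbb C\setminus D_{k+1}$. All limits in this step are taken as $k\to\infty$ and are uniform in $v$. We have $v-y=(1+o(1))(v-y_*)$ and $|\nu(v-y)|\to\infty$.

Since $\Gamma_k(\infty)=y\ne v$, every preimage $w$ of $v$ is finite and solves

$$\mathscr G(w)=\frac{w-v}{\nu(v-y)}. \tag{20}$$

The right side is affine in $w$, with both coefficients tending to zero. So (20) has exactly $d$ solutions $w_\zeta(v)$, all simple, with $w_\zeta\to\zeta$ for each $\zeta\in Z$. Rearranging (20), and differentiating it with respect to $v$, we find

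$$w_\zeta-\zeta=\frac{\zeta-v}{\nu\mathscr G[w_\zeta,\zeta](v-y)-1},\qquad w_\zeta'=-\frac{w_\zeta-y}{(v-y)\big(\nu\mathscr G'(w_\zeta)(v-y)-1\big)}. \tag{21}$$

Both $\mathscr G[w_\zeta,\zeta]$ and $\mathscr G'(w_\zeta)$ tend to $\mathscr G'(\zeta)\ne0$. Hence

$$\lambda(w_\zeta)|w_\zeta'|^2=(1+o(1))\,\kappa_\zeta\Big|\frac{w_\zeta-y}{(v-y_*)(v-\zeta)}\Big|^2.$$

The sum of these terms over $\zeta\ne y_*$ is $(1+o(1))\lambda(v)$.

For $\zeta=y_*$, formula (21) gives $w_\zeta-y=O(1/|\nu|)$, so the corresponding term is $O(|\nu|^{-2}|v-y_*|^{-4})$. The density $\lambda(v)$ is at least a positive constant times $|v-y_*|^{-2}(1+|v-y_*|)^{-2}$. Since $v\notin D_{k+1}$, this term is $O(1/|\nu|)\lambda(v)$.

By a change of variables, every Borel set $E\subset\widehat{\mathbb C}\setminus D_{k+1}$ satisfies

$$\Lambda(\Gamma_k^{-1}(E))\le(1+o(1))\Lambda(E). \tag{22}$$

Moreover, $\Gamma_k^{-1}(E)$ lies within distance $o(1)$ of $Z$.

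*Step 4: preimages under $\mathscr M$.* Let $p\ge7$ be the local degree of $\mathscr M$ at $\zeta\in Z$, and let $w\to\zeta$. Exactly $p$ preimages $t$ of $w$ tend to $\zeta$, and they satisfy

$$|\mathscr M'(t)|\sim p\,\frac{|w-\zeta|}{|t-\zeta|}.$$

Their total contribution to the sum of $\lambda(t)|\mathscr M'(t)|^{-2}$ over all preimages is $(1/p+o(1))\lambda(w)$.

Every other preimage tends to a point of $\widehat{\mathbb C}\setminus Z$, because $\mathscr M$ fixes all the zeros. If the local degree at that point is $q$, the contribution is $O(|w-\zeta|^{2/q-2})=o(\lambda(w))$. Combining this with (22), we obtain

$$\Lambda\big((\Gamma_k\circ\mathscr M)^{-1}(E)\big)\le\tfrac12\Lambda(E) \tag{23}$$

for all large $k$ and all Borel sets $E\subset\widehat{\mathbb C}\setminus D_{k+1}$.

*Step 5: almost every orbit is trapped.* Let $E_k\subset\widehat{\mathbb C}$ be the closed set of values of $t_k$ for which $t_n\notin D_n$ for all $n\ge k$. Then $E_k\subset(\Gamma_k\circ\mathscr M)^{-1}(E_{k+1})$. For a fixed large $k\ge k_1$, estimates (19) and (23) give

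$$\Lambda(E_k)\le2^{k-n}\Lambda(E_n)=O\big(2^{k-n}\log|\nu_n|\big)\longrightarrow0\qquad(n\to\infty).$$

So $E_k$ has zero area. Preimages of null sets under nonconstant rational maps are null, and hence $t_k\notin E_k$ for almost every $t_0$. Only countably many $t_0$ lead to a pole of $\mathscr M$ or to a zero denominator in (4). Therefore $(X_0,t_0)\in\mathscr O$ for almost every $t_0$. □

## 4. Examples

The following examples are exact consequences of the results above. No floating point experiments are reported.

**Example 1.** Let $\mathscr G(y)=e^y-1$, the first component of the system in [2, Example 1]. Each zero $2\pi in$ has $\delta=2\pi$. Table 1 lists the radius (17), rounded down. No method can have a radius greater than $\pi$ at all the zeros.

**Table 1.** Radius of the disk of initial guesses that lies, apart from $N$ rays, in each basin for Example 1.

| $N$ | Number of variables | $r_*$ |
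|---|---|---|
| 3 | 10 | 2.094 |
| 4 | 11 | 2.602 |
| 8 | 15 | 3.017 |
| 16 | 23 | 3.111 |

**Example 2.** Let $\mathscr G(y)=ye^y$. Newton's map is $y\mapsto y-1+1/(1+y)$. On the half-plane $\operatorname{Re}y<-3$ it decreases the real part by more than $1/2$, so Newton's method diverges there. Method (3) converges to $0$ for every $a$ outside $N$ rays and almost every choice of the other entries. The same holds for $y^\mu e^{g(y)}$, for any integer $\mu\ge1$ and any entire function $g$.

**Example 3.** Let $\mathscr G(y)=y^3+1$, one of the test polynomials of [2]. In (2) we have $A=3t^2+\mathscr G(t)^2$. As $t\to\infty$, the ratios $\mathscr G[s,t]/A$ and $T$ tend to zero, while $\mathscr G(t)/A$, $\mathscr G(s)/A$ and $\mathscr G(z)/A$ are all asymptotic to $t^{-3}$. Thus

$$\mathscr M(t)=t-\tfrac{29}4t^{-3}(1+o(1)),\qquad \mathscr M(t)^4=t^4-29+o(1).$$

For large $R$, method (2) therefore diverges on the open set $\operatorname{Re}t^4<-R$. By Theorem 2, the coupled method (3)–(4) converges with R-order at least seven from an open set of initial states of full measure.

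## 5. Conclusions

A single rational recurrence, with ten complex variables and one function value per step, finds a zero of every nonconstant entire function that has one. It does so from an open set of initial states of full measure. Hence general convergence requires neither derivatives, tests, conjugation, nor storage that grows with the degree. With more variables, the convergence radius approaches half the distance to the nearest other zero, apart from finitely many rays. For polynomials of degree at least two with simple zeros, general convergence is compatible with R-order seven.

These are existence results, and we do not propose (3) as a practical solver. Its rate is very slow, its sums involve heavy cancellation, and Theorem 2 gives no bound on the time before fast convergence begins. We have not determined the least possible number of variables, whether superlinear convergence can be achieved on a set of full measure for all entire functions with simple zeros, or whether Theorem 1 has an analogue for systems.
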